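# Shorter confidence intervals when intentionally biased estimators disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals (CIs) built from an unbiased normal estimator with known standard error and from biased normal estimators known only to have no larger mean squared error. For two estimators with an arbitrary joint distribution, a valid CI that is never longer than the usual one must have the usual length almost everywhere. Under joint normality, with the biases, other variances, and correlations all unknown, we give a closed-form CI that is strictly shorter whenever the estimates differ. It is valid for any number of estimators at confidence levels of at least $2\Phi(\sqrt3)-1\approx91.7\%$. At those levels, for each fixed number of estimators, we also find the sharp rate at which length can fall as the estimates begin to disagree. At the 95% level the closed-form CI achieves 86% of this rate, and a refinement achieves all of it.

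## 1 Introduction

We ask how much CI length can be saved when all we know about a biased normal estimator $\hat\theta_2$ is that its mean squared error (MSE) is no larger than that of an unbiased normal estimator $\hat\theta_1$. This is the setting of Kaplan and Liu (2024), whose leading example is smoothed quantile regression. They find that the usual CI can be recentered at $\hat\theta_2$ without losing coverage if the confidence level is at least 91.7%. The recentered CI needs only the standard error $s_1$ of $\hat\theta_1$, but it is no shorter. To save length they bring in further inputs: first the standard error of $\hat\theta_2$, and then the correlation between the estimators.

In none of these CIs does the length depend on the distance between the two estimates. That distance is informative, because
$$
\mathrm{MSE}\Bigl(\frac{\hat\theta_1+\hat\theta_2}{2}\Bigr)\le s_1^2-\tfrac14\,\mathrm E(\hat\theta_1-\hat\theta_2)^2 .
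$$
Disagreement is therefore evidence that the average is precise. However, we observe only one draw of $\hat\theta_1-\hat\theta_2$, so the last term cannot be estimated consistently. We show that whether this evidence can be used depends on joint normality.

Our first result is negative. If only the two marginal distributions are normal, as in Kaplan and Liu's basic setting, then a valid confidence set that is never longer than their recentered CI has the same length almost everywhere.

Our second result is a construction. Let $z$ be the usual two-sided critical value, suppose $z\ge\sqrt3$, and put $\lambda=\sqrt{z^2-1}$. Under joint normality, the interval
$$
\frac{\hat\theta_1+\hat\theta_2}{2}\pm s_1\left[z-\frac1\lambda\log\cosh\frac{\lambda(\hat\theta_1-\hat\theta_2)}{2s_1}\right] \tag{1}
$$
is valid whatever the bias, variance, and correlation of $\hat\theta_2$, subject to the MSE inequality. It uses only $\hat\theta_1$, $\hat\theta_2$, and $s_1$, and it is strictly shorter than the usual CI whenever $\hat\theta_1\ne\hat\theta_2$. The construction extends to any number of biased estimators, with no correction for multiplicity.

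Our remaining results limit further improvement under joint normality. Let $V$ be the variance of the estimates around their average, in units of $s_1^2$, and fix the number of estimators. Among valid CIs that are never longer than the usual one, the best length as $V\to0$ is $s_1[2z-(z+o(1))V]$, and this is attained when $z\ge\sqrt3$. The closed-form CI has coefficient $\sqrt{z^2-1}$ in place of $z$. We also give a lower bound on expected length away from this limit. Evaluated numerically at the 95% level, for two unbiased estimators with equal variances and correlation $0$, $0.5$, or $0.8$, it shows that (1) obtains about 85% or more of the saving available to any valid confidence set.

The closest mathematical work is by Gozlan, Madiman, Roberto, and Samson (2017), who report that van Handel obtained their results independently. They use Ehrhard's (1983) inequality to prove a sharp tail bound for convex functions of a Gaussian vector. When every estimator is unbiased, their Theorem 1.4 immediately gives the validity of (1), even with $\lambda=z$, and our Lemma 8 adapts their argument. Bias is the new difficulty. At the 95% level, an estimator satisfying the MSE inequality can miss on one side with probability 4.6%, so the two sides cannot be allotted 2.5% each. We bound each side's error by a weighted average of the individual errors on that side, using the same weights on both sides.

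Other approaches to combining estimators make different assumptions or give different guarantees. Armstrong and Kolesár (2021) and Lin, Bickel, and Ding (2026) allow bias but take the covariance as known. Cocci and Plagborg-Møller (2021) allow unknown correlations but no bias. For a scalar parameter, they show that worst-case variance is minimized by selecting a single moment; our gains come instead from letting length depend on the data. Majority voting (Gasparin and Ramdas, 2024) allows arbitrary dependence but guarantees coverage $1-2\alpha$. The Cauchy combination test (Liu and Xie, 2020) is justified under Gaussian dependence in the limit $\alpha\to0$. The identity behind our opening inequality is the ambiguity decomposition of Krogh and Vedelsby (1995).

Section 2 gives the setup, and Section 3 treats marginal normality. Section 4 develops the new CI, and Section 5 gives the lower bounds and the sharp rate. Section 6 revisits Kaplan and Liu's application. Two lemmas are proved in the appendix.

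**Notation.** The standard normal CDF and PDF are $\Phi$ and $\phi$, with $\bar\Phi=1-\Phi$ and $p$-quantile $z_p$. The confidence level is $1-\alpha\in(0,1)$, and $z=z_{1-\alpha/2}$. The variable $Z$ is standard normal, $x_+=\max\{x,0\}$, and $|C|$ is the length (Lebesgue measure) of a set $C\subset\mathbb R$.

## 2 Setup

### 2.1 Estimators and distributions

There are $K\ge2$ estimators of a scalar $\theta$, with
$$
\hat\theta_1\sim\mathrm N(\theta,s_1^2),\qquad \hat\theta_i\sim \mathrm N(\theta+b_i,s_i^2),\qquad b_i^2+s_i^2\le s_1^2\quad(i=2,\dots,K). \tag{2}
$$
We put $b_1=0$. Only $s_1>0$ is known, and in proofs we normalize $s_1=1$. For example, $\hat\theta_2,\dots,\hat\theta_K$ could be smoothed estimators at several prespecified bandwidths. All our results concern the exact normal model, which in applications is an asymptotic approximation.

The *marginal model* consists of all joint distributions satisfying (2). The *joint model* consists of those that are multivariate normal, possibly with singular covariance. Write
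$$
\bar\theta=\frac1K\sum_{i=1}^K\hat\theta_i,\qquad V=\frac1{Ks_1^2}\sum_{i=1}^K(\hat\theta_i-\bar\theta)^2 .
$$

### 2.2 Confidence intervals

A confidence set $C$ assigns a subset of $\mathbb R$ to each vector of estimates, with the indicator of $\theta\in C$ jointly measurable. It is *valid* in a model if its coverage probability is at least $1-\alpha$ for every $\theta$ and every distribution in that model.

We keep Kaplan and Liu's labels for the case $K=2$. The benchmark is $\mathrm{CI}_1=\hat\theta_1\pm zs_1$, and the recentered interval is $\mathrm{CI}_2=\hat\theta_2\pm zs_1$. For $0\le w\le1$, let $\tilde\theta_w=(1-w)\hat\theta_1+w\hat\theta_2$, and let $c_w$ be the $(1-\alpha)$-quantile of $|\tilde\theta_w-\theta|$ under joint normality when $b_2^2=s_1^2-s_2^2$. Then $\mathrm{CI}_5=\hat\theta_2\pm c_1$, which requires $s_2$. The shortest of the intervals $\tilde\theta_w\pm c_w$ is $\mathrm{CI}_6$, which also requires the correlation $\rho$.

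## 3 No shorter CI under marginal normality

Without a restriction on dependence, the length of $\mathrm{CI}_2$ cannot be uniformly reduced.

**Theorem 1.** *Let $K=2$ and $0<\alpha<1$. Suppose $C$ is valid in the marginal model and $|C(x,y)|\le2zs_1$ for all values $(x,y)$ of the estimates. Then $|C(x,y)|=2zs_1$ for Lebesgue-almost every $(x,y)$.*

*Proof.* Let $\chi_\theta(x,y)=\mathbf 1\{\theta\in C(x,y)\}$ and $e_\theta(x)=\mathbf 1\{|x-\theta|\le z\}$. We first show that
$$
\chi_\theta(x,x)=e_\theta(x)\quad\text{for almost every }(x,\theta). \tag{3}
$$
This is the classical admissibility of the usual interval (Joshi, 1969), and we include the short argument.

For $T>0$ put $\kappa=T^2/(1+T^2)$. Then
$$
e^{-\theta^2/(2T^2)}\phi(x-\theta)=m_T(x)f_T(\theta\mid x),\qquad m_T(x)=\sqrt\kappa\,e^{-x^2/(2+2T^2)},
$$
where $f_T(\cdot\mid x)$ is the $\mathrm N(\kappa x,\kappa)$ density. Because $|C(x,x)|\le2z$,
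$$
R_T(x)\equiv2\Phi(z/\sqrt\kappa)-1-\int_{C(x,x)}f_T(\theta\mid x)\,\mathrm d\theta\ge0 .
$$
Validity when $\hat\theta_2=\hat\theta_1$ gives
$$
\int m_T(x)R_T(x)\,\mathrm dx\le\sqrt{2\pi}\,T\,\bigl[2\Phi(z/\sqrt\kappa)-2\Phi(z)\bigr]=O(1/T).
$$
Letting $T\to\infty$, Fatou's lemma shows that $\int_{C(x,x)}\phi(x-\theta)\,\mathrm d\theta=1-\alpha$ for almost every $x$. Up to null sets, $[x-z,x+z]$ is the only set of length at most $2z$ with this property. This proves (3).

Now fix any $\theta$ for which (3) holds for almost every $x$, and define the symmetric set
$$
B=\{(x,y):\chi_\theta(x,y)+\chi_\theta(y,x)<e_\theta(x)+e_\theta(y)\}.
$$
Draw independent $X,Y\sim\mathrm N(\theta,1)$. Let $(\hat\theta_1,\hat\theta_2)$ equal $(X,Y)$ if $(X,Y)\in B$, and $(X,X)$ otherwise. By the symmetry of $B$, both marginals are $\mathrm N(\theta,1)$. The coverage probability is
$$
1-\alpha+\mathrm E\bigl[\{\chi_\theta(X,Y)-e_\theta(X)\}\mathbf 1_B(X,Y)\bigr]\le1-\alpha-\tfrac12\mathrm P\{(X,Y)\in B\},
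$$
where the inequality averages over exchanging $X$ and $Y$. Validity forces $B$ to be null.

Hence $\chi_\theta(x,y)+\chi_\theta(y,x)\ge e_\theta(x)+e_\theta(y)$ for almost every $(x,y,\theta)$. Integrating over $\theta$ gives $|C(x,y)|+|C(y,x)|\ge4z$ almost everywhere, and each term is at most $2z$. ∎

The distribution used in this proof is generally not multivariate normal. Excluding such distributions changes the answer.

## 4 Shorter CI based on disagreement

### 4.1 CI definition and properties

For $\lambda\ne0$, define the exponential mean
$$
M_\lambda=\frac{s_1}{\lambda}\log\Bigl(\frac1K\sum_{i=1}^Ke^{\lambda\hat\theta_i/s_1}\Bigr).
$$
It is nondecreasing in $\lambda$ and lies between the smallest and largest estimates. For $\lambda>0$, let
$$
\mathrm{CI}(\lambda)=\bigl[M_\lambda-zs_1,\;M_{-\lambda}+zs_1\bigr],
$$
which is empty if the endpoints cross. These intervals shrink as $\lambda$ increases, from $\bar\theta\pm zs_1$ toward the intersection of the $K$ intervals $\hat\theta_i\pm zs_1$. Our proposal is
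$$
\mathrm{CI}_7=\mathrm{CI}(\lambda_0),\qquad\lambda_0=\sqrt{z^2-1}.
$$
For $K=2$ this is (1).

**Theorem 2.** *If $z\ge\sqrt3$, then $\mathrm{CI}_7$ is valid in the joint model for every $K\ge2$. It is contained in $\bar\theta\pm zs_1$, and it is strictly shorter than $\mathrm{CI}_1$ unless all the estimates coincide. If $z<\sqrt3$, then for any fixed $\lambda>0$, $\mathrm{CI}(\lambda)$ is invalid in the joint model for all sufficiently large $K$.*

*Proof.* By Jensen's inequality, $M_{-\lambda}\le\bar\theta\le M_\lambda$, strictly unless all estimates coincide. This gives the claims about containment and length.

Let $z\ge\sqrt3$. We prove a coverage bound that is slightly stronger than needed, for use in Section 5. Let $p(b)$ be the error probability of $\mathrm{CI}_2$ at bias $b$ and equal MSE, defined in Lemma 7. For $0\le\beta\le1$, put
$$
r_0=\frac{z-1}{z+1},\qquad\bar p(\beta)=\max\{p(\beta),\,2\bar\Phi(z+1)\},\qquad\eta(\beta)=\frac{r_0}{K}\,[\alpha-\bar p(\beta)].
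$$
By Lemma 7, $\eta$ is nondecreasing, $\eta(0)=0$, and $\eta(\beta)>0$ for $\beta>0$. We claim that, with $\beta=\max_i|b_i|$,
$$
\mathrm P\{\theta\notin\mathrm{CI}(\lambda)\}\le\alpha-\eta(\beta)\qquad\text{whenever }0<\lambda\le\max\{\lambda_0,\,z-\beta\}. \tag{4}
$$

Define
$$
r_i=\max\Bigl\{\sqrt{1-b_i^2},\,r_0\Bigr\},\qquad q_i^\pm=\frac{z\mp b_i}{r_i},\qquad\pi_i=\frac{r_i}{\sum_jr_j}.
$$
Then $s_i\le r_i\le1$ and $\pi_i\ge r_0/K$.

We check that $q_i^\pm\ge\lambda$. If $r_i=r_0$, then $q_i^\pm\ge z+1$. Otherwise $b_i^2+r_i^2=1$, so Cauchy–Schwarz gives $|b_i|+\lambda_0r_i\le z$, and hence $q_i^\pm\ge\lambda_0$. Also $q_i^\pm\ge z-\beta$, because $r_i\le1$. The same two cases show that
$$
\bar\Phi(q_i^+)+\bar\Phi(q_i^-)\le\bar p(|b_i|)\le\alpha. \tag{5}
$$

Let $W_i=(\hat\theta_i-\theta-z)/r_i$, which has mean $-q_i^+$ and variance at most one. The parameter lies below the lower endpoint exactly when $\sum_i(e^{\lambda r_iW_i}-1)>0$. Since $0<r_i\le1$, convexity gives
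$$
e^{\lambda r_iW_i}-1\le r_i\,(e^{\lambda W_i}-1).
$$
That event therefore implies $\sum_i\pi_ie^{\lambda W_i}>1$. By Lemma 8, its probability is at most $\sum_i\pi_i\bar\Phi(q_i^+)$.

The same argument with $W_i=(\theta-\hat\theta_i-z)/r_i$ bounds the probability that $\theta$ exceeds the upper endpoint by $\sum_i\pi_i\bar\Phi(q_i^-)$. The weights are the same on both sides, so (5) gives
$$
\mathrm P\{\theta\notin\mathrm{CI}(\lambda)\}\le\sum_i\pi_i\,\bar p(|b_i|)\le\alpha-\eta(\beta).
$$
This proves (4), and with it the validity of $\mathrm{CI}_7$.

Finally, let $z<\sqrt3$. Lemma 7 provides $b\in(0,1)$ with $p(b)>\alpha$. Take $\hat\theta_2=\dots=\hat\theta_K\sim\mathrm N(\theta+b,1-b^2)$, independent of $\hat\theta_1$. As $K\to\infty$, the endpoints of $\mathrm{CI}(\lambda)$ converge almost surely to those of $\mathrm{CI}_2$. Its error probability therefore tends to $p(b)>\alpha$. ∎

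The proof uses the MSE inequality only to control each estimator's standard error and individual error probabilities. It therefore also combines other fixed-length intervals, such as $\mathrm{CI}_5$ or the bias-aware intervals of Armstrong and Kolesár (2021).

**Corollary 3.** *Let $\alpha<1/2$, and let $\hat\theta_1,\dots,\hat\theta_K$ be jointly normal with standard errors in $(0,s]$. Suppose each interval $\hat\theta_i\pm a_i$, with $a_i$ nonrandom, covers $\theta$ with probability at least $1-\alpha$. Then, with $t=z_{1-\alpha}/s$, so does*
$$
\Bigl[\frac1t\log\Bigl(\frac1K\sum_ie^{t(\hat\theta_i-a_i)}\Bigr),\;-\frac1t\log\Bigl(\frac1K\sum_ie^{-t(\hat\theta_i+a_i)}\Bigr)\Bigr].
$$
*Its length is at most the average of the $K$ lengths.*

*Proof.* Normalize $s=1$, and let $b_i$ and $s_i$ be the biases and standard errors. Put $q_i^\pm=(a_i\mp b_i)/s_i$. By assumption $\bar\Phi(q_i^+)+\bar\Phi(q_i^-)\le\alpha$, so $q_i^\pm\ge z_{1-\alpha}=t$. Repeat the argument following (5) with $r_i=s_i$, $\lambda=t$, and $a_i$ in place of $z$. The length bound is Jensen's inequality. ∎

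### 4.2 Example

Take $K=2$ and confidence level 95%, so $\lambda_0=1.686$. If the estimates differ by $0.5s_1$, $s_1$, or $2s_1$, then $\mathrm{CI}_7$ is shorter than $\mathrm{CI}_1$ by 2.6%, 9.7%, or 31.1%, respectively.

The interval is empty if the estimates differ by more than $4.74s_1$. Because an empty interval misses $\theta$, this has probability at most $\alpha$ under the model. A very short interval may also signal that the MSE inequality is false, and its coverage guarantee is unconditional; see Müller and Norets (2016) on this general issue. Imposing a minimum length by enlarging $\mathrm{CI}_7$ preserves validity.

## 5 Shortest possible length under joint normality

### 5.1 Lower bound on expected length

For $0<\nu<1$, let $\mathrm P_{\theta,\nu}$ be the distribution in the joint model under which all estimators are unbiased, with variance $s_1^2$ and common correlation $\rho=1-K\nu/(K-1)$. Then $\bar\theta\sim\mathrm N(\theta,(1-\nu)s_1^2)$ is independent of the residual vector $U=(\hat\theta_i-\bar\theta)_{i\le K}$. Moreover, $V$ is distributed as $\nu Q/(K-1)$, where $Q\sim\chi^2_{K-1}$, so $\mathrm EV=\nu$.

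A set that is short at one correlation must still cover at higher correlations. The next bound quantifies this by a Neyman–Pearson argument in the manner of Pratt (1961).

**Theorem 4.** *Let $0<\alpha<1$, $K\ge2$, and $0<\nu\le\nu_0<1$. Let $c$ be the $(1-\alpha)$-quantile of $Z^2+(1-\nu/\nu_0)Q$, with $Z$ and $Q$ independent. Every confidence set $C$ that is valid in the joint model satisfies*
$$
\sup_\theta\mathrm E_{\theta,\nu_0}|C|\ \ge\ 2s_1\sqrt{1-\nu}\;\mathrm E\sqrt{\bigl(c-(\nu_0/\nu-1)Q\bigr)_+}\,. \tag{6}
$$
*In particular, taking $\nu=\nu_0$, the left side is at least $2zs_1\sqrt{1-\nu_0}$.*

*Proof.* Let $f(u)$ be the density of $U$ under $\nu_0$, on the subspace where its coordinates sum to zero. Let $h(m,u)$ be the density of $(\bar\theta-\theta,U)$ under $\nu$. With $v=\|u\|^2/K$, the ratio $h/f$ is proportional to $e^{-D/2}$, where
$$
D(m,u)=\frac{m^2}{1-\nu}+(K-1)\,v\Bigl(\frac1\nu-\frac1{\nu_0}\Bigr).
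$$
Thus $A=\{D\le c\}$ equals $\{kh\ge f\}$ for some constant $k>0$. The choice of $c$ gives $\int_Ah=1-\alpha$. Integrating first over $m$ shows that $\int_Af\,\mathrm dm\,\mathrm du$ equals the right side of (6), which we call $\ell$.

For any measurable $\psi(m,u)\in[0,1]$, we have $\int\psi\,(kh-f)\le\int_A(kh-f)$. Equivalently,
$$
\int\psi f\ \ge\ \ell-k\Bigl(1-\alpha-\int\psi h\Bigr). \tag{7}
$$

Write $C(x,u)$ for the set reported when $(\bar\theta,U)=(x,u)$, and let $L(x)=\int|C(x,u)|f(u)\,\mathrm du$. For $R,T>0$, take
$$
\psi(m,u)=\mathbf 1\{|m|\le R\}\,\frac1{2T}\int_{-T}^T\mathbf 1\{\theta\in C(\theta+m,u)\}\,\mathrm d\theta ,
$$
and put $\epsilon=2\bar\Phi(R)$. Validity under $\nu$ gives $\int\psi h\ge1-\alpha-\epsilon$. By (7) and the substitution $x=\theta+m$,
$$
\ell-k\epsilon\ \le\ \int\psi f\ \le\ \frac1{2T}\int_{-T-R}^{T+R}L(x)\,\mathrm dx .
$$

Let $S$ denote the left side of (6). Then $S\ge\mathrm E\,L(\theta+\sqrt{1-\nu_0}\,Z)$ for every $\theta$. Integrating over $|\theta|\le T+2R$ gives
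$$
2(T+2R)S\ \ge\ (1-\epsilon)\int_{-T-R}^{T+R}L(x)\,\mathrm dx\ \ge\ 2T(1-\epsilon)(\ell-k\epsilon).
$$
Let $T\to\infty$ and then $R\to\infty$. ∎

Table 1 evaluates the bound for two estimators. Its entries are rounded numerical values of one-dimensional integrals. At independence, knowing the correlation permits a saving of 29.3%. Without that knowledge, no valid set can guarantee an expected saving above about 17.6%, even if it is designed for independence and allowed to be long elsewhere. The interval $\mathrm{CI}_7$ saves 15.0%.

**Table 1.** Percent reduction in expected length relative to $\mathrm{CI}_1$, for two unbiased estimators with equal variances and $1-\alpha=0.95$.

| $\rho$ | $\nu_0$ | $\nu$ used in (6) | $c$ | $\mathrm{CI}_6$ ($s_2,\rho$ known) | Limit from (6) | $\mathrm{CI}_7$ |
|---|---|---|---|---|---|---|
| 0.8 | 0.10 | 0.08 | 4.07 | 5.1 | 4.4 | 3.8 |
| 0.5 | 0.25 | 1/6 | 4.28 | 13.4 | 10.0 | 8.6 |
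| 0 | 0.50 | 0.25 | 4.63 | 29.3 | 17.6 | 15.0 |

### 5.2 Sharp rate for small disagreement

For fixed $K$, a Taylor expansion gives
$$
|\mathrm{CI}(\lambda)|=s_1\bigl[2z-\lambda V+O(V^2)\bigr]\qquad\text{as }V\to0, \tag{8}
$$
uniformly over bounded $\lambda$. The cubic terms in $M_\lambda$ and $M_{-\lambda}$ cancel. The next result identifies the largest possible coefficient on $V$.

**Theorem 5.** *Fix $K\ge2$ and consider the joint model.*

*(i) Let $0<\alpha<1$. Suppose $C$ is valid and $|C|\le s_1[2z-g(V)]$ for all data, where $g\ge0$ is measurable. Then $\liminf_{v\downarrow0}g(v)/v\le z$. In particular, $\mathrm{CI}(\lambda)$ is invalid for every $\lambda>z$.*

*(ii) If $z\ge\sqrt3$, there is a valid interval $\mathrm{CI}_8\subseteq\mathrm{CI}_7$, depending only on the estimates and $s_1$, whose length is $s_1[2z-(z+o(1))V]$ as $V\to0$.*

*Proof.* (i) Theorem 4 with $\nu=\nu_0$ gives
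$$
\frac1\nu\,\mathrm E\,g\Bigl(\frac{\nu Q}{K-1}\Bigr)\le\frac{2z(1-\sqrt{1-\nu})}{\nu}.
$$
As $\nu\downarrow0$, the right side tends to $z$. By Fatou's lemma and $\mathrm EQ=K-1$, the lower limit of the left side is at least $\liminf_{v\downarrow0}g(v)/v$. For the last claim, take $z<\lambda'<\lambda$. By (8), $\mathrm{CI}(\lambda)$ satisfies the length condition with $g(v)=\lambda'v\,\mathbf 1\{v\le\epsilon\}$ for small enough $\epsilon>0$.

(ii) Inequality (4) allows $\lambda$ close to $z$ when the biases are small, and it leaves spare coverage when they are not. We use this to raise $\lambda$ when the estimates nearly agree. With $\eta$ as in (4), define
$$
\omega(v)=\inf\{\beta\in[0,1]:\eta(\beta)\ge4\sqrt{Kv}\},\qquad\Lambda(v)=\max\{\lambda_0,\,z-\omega(v)\},
$$
where the infimum of the empty set is $1$. Let $\mathrm{CI}_8=\mathrm{CI}(\Lambda(V))$, which is contained in $\mathrm{CI}_7$. Since $\eta(\beta)>0$ for every $\beta>0$, we have $\Lambda(v)\to z$ as $v\downarrow0$. The length claim follows from (8).

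For coverage, let $\beta=\max_i|b_i|$ and $\lambda=\max\{\lambda_0,z-\beta\}$ at the true distribution. By (4), it suffices to show that
$$
\mathrm P\{\theta\in\mathrm{CI}(\lambda)\setminus\mathrm{CI}_8\}\le\eta(\beta).
$$
On this event $\Lambda(V)>\lambda$, so $\omega(V)<\beta$. Monotonicity of $\eta$ then gives $4\sqrt{KV}\le\eta(\beta)$. Every estimate is consequently within $2\sqrt{KV}\le\eta(\beta)/2$ of $\hat\theta_1$.

It follows that each endpoint of $\mathrm{CI}(\lambda)$ and of $\mathrm{CI}_8$ is within $\eta(\beta)/2$ of the corresponding endpoint of $\mathrm{CI}_1$. As one interval covers $\theta$ and the other does not,
$$
\bigl|\,|\hat\theta_1-\theta|-z\,\bigr|\le\eta(\beta)/2 .
$$
Since $\hat\theta_1-\theta$ is standard normal, this has probability at most $2\phi(0)\eta(\beta)\le\eta(\beta)$. ∎

The closed-form interval thus achieves the fraction $\lambda_0/z=\sqrt{1-z^{-2}}$ of the sharp rate. This is 86% at confidence level 95% and 92% at level 99%. The interval $\mathrm{CI}_8$ serves to establish sharpness, and it differs from $\mathrm{CI}_7$ only for very small $V$.

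The sharp rate also measures the value of Kaplan and Liu's additional inputs. In their equal-MSE case, knowing $s_2$ and $\rho$ gives $\mathrm{CI}_6$ no first-order advantage over $\mathrm{CI}_8$.

**Corollary 6.** *In the joint model, let $K=2$, $z\ge\sqrt3$, and $b_2^2+s_2^2=s_1^2$. Let $\Delta^2=\mathrm E(\hat\theta_1-\hat\theta_2)^2/s_1^2\downarrow0$. The reductions in expected length relative to $\mathrm{CI}_1$, divided by $s_1\Delta^2/4$, converge to $0$ for $\mathrm{CI}_5$, to $\sqrt{z^2-1}$ for $\mathrm{CI}_7$, and to $z$ for both $\mathrm{CI}_6$ and $\mathrm{CI}_8$.*

*Proof.* For $\mathrm{CI}_7$ and $\mathrm{CI}_8$, the reduction divided by $V$ lies in $[0,z]$, because $\log\cosh x\le x^2/2$. As $V\to0$, this ratio tends to $\lambda_0$ and $z$, respectively. Also $\mathrm EV=\Delta^2/4$, and normality gives $\mathrm EV^2\le3(\mathrm EV)^2$. Hence $\mathrm E[V\mathbf 1\{V>\epsilon\}]=o(\mathrm EV)$ for every $\epsilon>0$, which proves these two limits.

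The estimator $\tilde\theta_w$ has MSE $1-w(1-w)\Delta^2$ and absolute bias at most $\Delta$. By Lemma 7, $p(b)=\alpha+O(b^4)$. The density of $|\mathrm N(b,1-b^2)|$ is bounded away from zero near $z$ for small $b$, so its $(1-\alpha)$-quantile is $z+O(b^4)$. Rescaling gives
$$
c_w=z\sqrt{1-w(1-w)\Delta^2}+O(\Delta^4),
$$
uniformly in $w\in[0,1]$. Thus $2z-2c_1=O(\Delta^4)$ and $2z-2\min_wc_w=z\Delta^2/4+O(\Delta^4)$. ∎

When $s_2$ is known to be well below $s_1$, both $\mathrm{CI}_5$ and $\mathrm{CI}_6$ can be shorter than $\mathrm{CI}_7$.

## 6 Empirical illustration

Because $\mathrm{CI}_7$ needs only the estimates and $s_1$, it can be computed from reported results. We apply it to Table 2 of Kaplan and Liu (2024), which concerns returns to schooling. We recover $\hat\theta_1$ and $s_1$ from $\mathrm{CI}_1$, and $\hat\theta_2$ from the midpoint of $\mathrm{CI}_5$, using the unrounded endpoints in their arXiv source.

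**Table 2.** Percent reduction in length relative to $\mathrm{CI}_1$, with $1-\alpha=0.95$.

| Census | Quantile | $\mathrm{CI}_7$ (uses $s_1$) | $\mathrm{CI}_5$ (uses $s_1,s_2$) | $\mathrm{CI}_6$ (uses $s_1,s_2,\rho$) |
|---|---|---|---|---|
| 1980 | 0.1 | 1.5 | 0.2 | 3.2 |
| 1980 | 0.5 | 2.9 | 0.4 | 5.8 |
| 1980 | 0.9 | 0.1 | 0.8 | 6.2 |
| 1990 | 0.1 | 1.6 | 1.5 | 6.4 |
| 1990 | 0.5 | 0.1 | 0.2 | 3.9 |
| 1990 | 0.9 | 0.8 | 0.6 | 5.5 |

The estimates here are close together, so the gains are modest. Still, $\mathrm{CI}_7$ is shorter than $\mathrm{CI}_5$ in four of the six cases, without using the smoothed estimator's standard error. With the correlation available, $\mathrm{CI}_6$ remains the shortest.

## 7 Conclusion

Under marginal normality alone, the length of Kaplan and Liu's recentered interval cannot be uniformly reduced. Under joint normality it can, with the same inputs and at the same confidence levels. When only the unbiased estimator's standard error is reliable and the MSE inequality is credible, $\mathrm{CI}_7$ is a simple replacement.

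Two gaps remain. For biased estimators, we have not determined the largest constant $\lambda$ for which $\mathrm{CI}(\lambda)$ is valid. For $z\ge\sqrt3$ it lies between $\sqrt{z^2-1}$ and $z$, and our interval attaining the rate $z$ uses a data-dependent $\lambda$. We also do not claim that (6) is attained at a fixed correlation below one.

## Appendix A: Additional results and proofs

The first lemma is Kaplan and Liu's 91.7% threshold. They locate it numerically, and we include an analytic proof for completeness.

**Lemma 7.** *For $0\le b<1$, let*
$$
p(b)=\bar\Phi\Bigl(\frac{z-b}{\sqrt{1-b^2}}\Bigr)+\bar\Phi\Bigl(\frac{z+b}{\sqrt{1-b^2}}\Bigr),
$$
*and set $p(1)=0$. Then $p(b)=\alpha+O(b^4)$ as $b\to0$. If $z\ge\sqrt3$, then $p$ is strictly decreasing on $[0,1]$. If $z<\sqrt3$, then $p(b)>\alpha$ for all small $b>0$.*

*Proof.* Clearly $p(0)=\alpha$, and $p>0$ on $[0,1)$. Put $r=\sqrt{1-b^2}$ and $q^\pm=(z\mp b)/r$. Differentiating,
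$$
p'(b)=r^{-3}\bigl[(1-zb)\phi(q^+)-(1+zb)\phi(q^-)\bigr].
$$
This is negative if $zb\ge1$. If $0<zb<1$, it equals $r^{-3}(1+zb)\phi(q^-)(e^{H(b)}-1)$, where
$$
H(b)=\frac{2zb}{1-b^2}-\log\frac{1+zb}{1-zb}=2z\sum_{j\ge1}\Bigl(1-\frac{z^{2j}}{2j+1}\Bigr)b^{2j+1}.
$$
Hence $p'(b)=O(b^3)$. If $z^2\ge3$, then $z^{2j}\ge3^j\ge2j+1$, with the last inequality strict for $j\ge2$, so $H(b)<0$. If $z^2<3$, the leading coefficient of $H$ is positive. ∎

The second lemma uses Ehrhard's (1983) inequality: for the standard Gaussian measure $\gamma$ on $\mathbb R^n$, nonempty convex sets $A,B$, and $0<t<1$,
$$
\Phi^{-1}\bigl(\gamma(tA+(1-t)B)\bigr)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)),
$$
whenever the right side is defined. Applied to sublevel sets, it shows that $x\mapsto\Phi^{-1}(\gamma\{F\le x\})$ is concave where finite, for every convex $F:\mathbb R^n\to\mathbb R$. Comparing a tangent to this function with an exponential moment is the method of Gozlan et al. (2017). We add a bound on the tangent's slope, which lets us handle unequal means.

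**Lemma 8.** *Let $W_1,\dots,W_K$ be jointly normal, possibly degenerate, with $\mathrm EW_i=-q_i$ and $\operatorname{Var}(W_i)\le1$. Suppose $q_i\ge\lambda>0$ for every $i$. For positive weights $\pi_i$ summing to one,*
$$
\mathrm P\Bigl\{\sum_i\pi_ie^{\lambda W_i}>1\Bigr\}\le\sum_i\pi_i\bar\Phi(q_i).
$$

*Proof.* Let $F=\lambda^{-1}\log\sum_i\pi_ie^{\lambda W_i}$. The $W_i$ are affine functions of a standard normal vector, so $F$ is a convex function of that vector. Define $\tilde q\ge\lambda$ by $e^{-\lambda\tilde q}=\sum_i\pi_ie^{-\lambda q_i}$. Then
$$
\mathrm Ee^{\lambda F}\le e^{\lambda^2/2-\lambda\tilde q}<1. \tag{9}
$$
If $F$ is almost surely bounded above, convexity makes it constant. The constant is negative by (9), and there is nothing to prove.

Otherwise $\Psi(x)=\Phi^{-1}(\mathrm P\{F\le x\})$ is never $+\infty$. By (9), $\mathrm P\{F<0\}>0$, so $\Psi$ is finite near zero. Put $q=\Psi(0)$. By concavity, there is a slope $k$ such that $\Psi(x)\le q+kx$ for all $x$.

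Since $F\le\max_iW_i$, for every $x>0$ we have
$$
\bar\Phi(q+kx)\le\mathrm P\{F>x\}\le K\bar\Phi(x).
$$
Letting $x\to\infty$ forces $k\ge1$. Put $\sigma=1/k\in(0,1]$. The bound on $\Psi$ says that $F$ is stochastically at least $\sigma(Z-q)$, so
$$
\mathrm Ee^{\lambda F}\ge e^{\lambda^2\sigma^2/2-\lambda\sigma q}.
$$
Combining this with (9) and $\lambda\le\tilde q$,
$$
\sigma q\ \ge\ \tilde q-\frac\lambda2(1-\sigma^2)\ \ge\ \tilde q\,\frac{1+\sigma^2}{2}\ \ge\ \sigma\tilde q .
$$
Therefore $\mathrm P\{F>0\}=\bar\Phi(q)\le\bar\Phi(\tilde q)$.

Finally, define $G$ by $G(e^{-\lambda x})=\bar\Phi(x)$. Then $G'(e^{-\lambda x})=\phi(x)e^{\lambda x}/\lambda$, which decreases in $x$ for $x\ge\lambda$. Thus $G$ is convex on $(0,e^{-\lambda^2}]$, an interval that contains every $e^{-\lambda q_i}$. Jensen's inequality gives
$$
\bar\Phi(\tilde q)=G\Bigl(\sum_i\pi_ie^{-\lambda q_i}\Bigr)\le\sum_i\pi_i\bar\Phi(q_i).\qquad∎
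$$
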